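\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of Utility-optimality for CSMA with Worst-case Delay and Non-uniform Sizes under Time-scale Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Vaidya proposed a Carrier Sense Multiple Access (CSMA) protocol for jobs with deadlines and non-uniform sizes. Their main theorem bounds the gap between its net utility and an offline optimum. We give a short, self-contained proof of that theorem, for the same protocol and with the same constants. The proof compares two scalars over a super slot: a weighted supply, which falls slowly, and a weighted demand, which rises slowly. It needs no transition probabilities, tail estimates, optimal stationary policy or queue bounds. It also removes two multiplicative loss factors and gives a finite-horizon bound. We keep two conditions on which the original proof relies. The CSMA chain is in steady state at the start of each super slot (time-scale separation), and the offline benchmark serves or drops each class of jobs at a prescribed minimum rate. An example shows that the theorem is false without the second condition.
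\end{abstract}

\section{Introduction}\label{sec:intro}
A wireless scheduler is asked to deliver much traffic, to deliver it promptly, and to compute little. Maximum-weight scheduling \cite{tassiulas} attains the best throughput, but solves a hard combinatorial problem in every slot. CSMA protocols \cite{jiang,ni} replace this computation by local random updates, at the risk of long delays.

Li and Vaidya \cite{li} combined CSMA with rate control and job dropping, so that multi-packet jobs meet a worst-case delay bound on any interference graph. Their protocol has a utility weight $V$ and changes its schedule once every $T$ slots. Their main result \cite[Theorem 4]{li} places its net utility within an explicit $O(T/V)$ gap of an offline optimum that uses the fraction
\[
(1-\delta)(1-\theta)(T-s^{max}+1)/T
\]
of the capacity region. Here $s^{max}$ is the largest job size, and $\delta,\theta$ come from a tail bound on the weight of the schedule. The proof computes the transition matrix of the CSMA chain, checks detailed balance and derives the tail bound. It then invokes an optimal stationary randomized policy, expands the drift over a super slot term by term, and concludes by queue stability.

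In this paper, we show that much less is needed. The whole effect of scheduling on the drift is the difference between two scalars, a weighted supply and a weighted demand. Jensen's inequality compares them in the first slot of a super slot, and a one-sided bound on the increments of each carries the comparison through the remaining slots.

Two conditions are inherited from the proof in \cite{li}: time-scale separation (Assumption \ref{ass:tss}), and a floor on the service-plus-dropping rates of the benchmark (constraint (\ref{eqn:floor})). Our contributions are the following.

\vspace{1mm}\noindent $\triangleright$ Under these conditions, we prove \cite[Theorem 4]{li} with its stated constants, without using any lemma of \cite{li} or any theorem of Lyapunov optimization.

\vspace{1mm}\noindent $\triangleright$ The proof allows $\delta=\theta=0$ and finite horizons. It also closes a gap. The tail bound of \cite{li} requires a large maximum weight, yet it is applied in every super slot, including those with short queues. Our proof has no such requirement.

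\vspace{1mm}\noindent $\triangleright$ We show by example that the floor cannot be omitted from the theorem, and we bound its cost when the maximum dropping rates are at least the floor.

\vspace{1mm}
Sec.~\ref{sec:related} reviews earlier work. Sec.~\ref{sec:model} and Sec.~\ref{sec:algorithm} recall the model and the protocol. The main proof is in Sec.~\ref{sec:analysis}, and Sec.~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}
Jiang and Walrand \cite{jiang} establish the throughput optimality of an adaptive CSMA protocol under time-scale separation. Ni \emph{et al.}~\cite{ni} give the discrete-time protocol used here, together with the detailed-balance computation and the tail bound that \cite{li} follows. We instead read each update as a block resampling, which is the standard view of Glauber dynamics. The product-form distribution loses at most the logarithm of the number of schedules in expected weight. This fact is also known, and Shah and Shin \cite{shah} use it for CSMA.

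The drift-plus-penalty method, its auxiliary variables and its tolerance of additive scheduling errors are developed by Neely \cite{neely-book}. Our last step keeps the terminal value of the Lyapunov function, as Neely does in his study of convergence times \cite{neely-simple}. The delay queue and the proof of the delay bound come from \cite{neely-delay}, as adapted in \cite{li}. We include that proof only for completeness.

Maguluri \emph{et al.}~\cite{maguluri} use super slots for non-preemptive scheduling in clouds. The observation that myopic job selection can lose weight only slowly appears there and in \cite{li}, and we reuse it.

The closest work is \cite{li} itself, and we know of no other proof of its main theorem. The tools above are not ours. What this paper adds is the short route from them to the full theorem, through the supply--demand comparison and a drift estimate sharp enough to absorb the CSMA loss into the original constants.

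\section{Problem Model}\label{sec:model}
We use the model of \cite{li}. A slotted single-hop network has a finite set $\mathcal{E}$ of unit-capacity links and a finite set $\mathcal{M}$ of job types. A type-$m$ job has $s_m\geq1$ packets, and $s^{max}=\max_m s_m$. A \emph{class} is a pair $k=(m,i)\in\mathcal{M}\times\mathcal{E}$, and there are $K=|\mathcal{M}||\mathcal{E}|$ classes. We count all traffic in packets, so our variables $A,r,d,\eta$ are $s_m$ times those of \cite{li}. We write $y^+=\max\{y,0\}$, and logarithms are natural.

\subsection{Job queues}
In slot $t$, class $k$ receives $A_k(t)\in[0,a_k]$ packets, where $a_k=s_mA_k^{max}$ and the integer $A_k^{max}$ bounds the number of arriving jobs. The arrivals are i.i.d.\ over slots with means $\lambda_k$, and are independent of the past. The link admits $r_k(t)\in[0,A_k(t)]$ packets, offers service $\mu_k(t)\in\{0,1\}$, and chooses a dropping amount $d_k(t)\in[0,h_k]$, where $h_k=s_md_k^{max}$. The backlog obeys
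\begin{equation}\label{eqn:Q}
Q_k(t+1)=\big(Q_k(t)-\mu_k(t)-d_k(t)\big)^++r_k(t).
\end{equation}
All queues in this paper start empty.

\subsection{Link scheduling and job transmission}
Interference is a symmetric relation between links. Let $\Lambda\subseteq\{0,1\}^{\mathcal{E}}$ be the set of schedules in which no two active links interfere. In each slot a schedule $x(t)\in\Lambda$ is chosen, and $\sum_m\mu_{mi}(t)\leq x_i(t)$. The capacity region is
\[
\Gamma=\Big\{\mu\geq0:\ \big(\textstyle\sum_m\mu_{mi}\big)_{i\in\mathcal{E}}\in\mathrm{conv}(\Lambda)\Big\}.
\]
It is convex and contains $0$, so $c\Gamma$ grows with $c\geq0$.

\subsection{Worst-case delay guarantee}
An admitted class-$k$ job should leave its queue, by transmission or dropping, within $D_k$ slots. The protocol enforces this through a parameter $\epsilon_k>0$, whose relation to $D_k$ is given in Theorem \ref{thm:delay}.

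\subsection{Throughput utility maximization problem}
The utility $U$ is non-negative, non-decreasing, concave and differentiable on $[0,\infty)$. Each unit of $d_k(t)$ costs $\beta>U'(0)$. For a process $\alpha$, let $\bar\alpha(N)=\frac1N\sum_{t<N}\E\,\alpha(t)$. The net utility is $\Psi=\liminf_{N\to\infty}\Psi(N)$, where
\[
\Psi(N)=\sum_k\big[U(\bar r_k(N))-\beta\bar d_k(N)\big].
\]

\begin{definition}[Offline optimum]\label{def:opt}
For $0\leq\nu<1$, let $\Psi^{*\nu}$ be the supremum of $\sum_k[U(r_k^*)-\beta d_k^*]$ over all triples $(r^*,d^*,\mu^*)$ with $\mu^*\in(1-\nu)\Gamma$ such that, for all $k$, we have $r_k^*\in[0,\lambda_k]$, $d_k^*\in[0,h_k]$ and
\begin{align}
r_k^*&\leq\mu_k^*+d_k^*,\label{eqn:flow}\\
\epsilon_k&\leq\mu_k^*+d_k^*.\label{eqn:floor}
\end{align}
Let $\Psi^{opt}$ be the supremum with $\nu=0$ and without (\ref{eqn:floor}).
\end{definition}

Summing (\ref{eqn:Q}) shows that the limiting average rates of any policy with $\E Q_k(N)/N\to0$ satisfy (\ref{eqn:flow}), even if the policy knows all future arrivals. The definition therefore covers offline policies. Constraint (\ref{eqn:floor}), the \emph{floor}, is not in the statement of \cite[Theorem 4]{li}. However, the proof there uses both (\ref{eqn:flow}) and (\ref{eqn:floor}) for its comparison policy, and Appendix \ref{app:floor} shows that the theorem fails without the floor.

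\section{CSMA-based Dynamic Wireless Communication Algorithm}\label{sec:algorithm}
This section restates the protocol of \cite{li}. Its parameters are $V>0$, an integer $T\geq s^{max}$, and the numbers $\epsilon_k$.

\subsection{Virtual queues}
Each class keeps a rate-control queue $Y_k$, driven by an auxiliary variable $\eta_k(t)\in[0,a_k]$, and a delay queue $Z_k$. With all right-hand sides evaluated in slot $t$,
\begin{align}
Y_k(t+1)&=(Y_k-r_k)^++\eta_k,\label{eqn:Y}\\
Z_k(t+1)&=\begin{cases}(Z_k+\epsilon_k-\mu_k-d_k)^+&\text{if }Q_k>0,\\ (Z_k-1-d_k)^+&\text{if }Q_k=0.\end{cases}\label{eqn:Z}
\end{align}
Let $L=\frac12\sum_k(Y_k^2+Q_k^2+Z_k^2)$ and $\Delta(t)=L(t+1)-L(t)$. Squaring the queueing laws (Appendix \ref{app:drift}) gives
\begin{align}
\Delta(t)\leq\sum_k\big[&b_k+Y_k(\eta_k-r_k)+Q_k(r_k-\mu_k-d_k)\notag\\
&+Z_k(\epsilon_k-\mu_k-d_k)\big],\label{eqn:drift}
\end{align}
where
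\[
2b_k=a_k^2+\max\{a_k,1+h_k\}^2+\max\{\epsilon_k,1+h_k\}^2.
\]

\subsection{Distributed dynamic algorithm}
Class $k$ has weight $W_k=Q_k+Z_k$, and link $i$ has weight $w_i=\max_mW_{mi}$. Let $w^*(t)=\max_{x\in\Lambda}w(t)\cdot x$.

\subsubsection{Rate control}
Choose $\eta_k(t)$ to maximize $VU(\eta)-Y_k(t)\eta$ over $[0,a_k]$. Set $r_k(t)=A_k(t)$ if $Y_k(t)>Q_k(t)$, and $r_k(t)=0$ otherwise.

\subsubsection{Link scheduling and job transmission with CSMA}
The schedule is constant on each \emph{super slot} $\{nT,\ldots,nT+T-1\}$ and is updated at its start. Each link draws an independent uniform backoff from a window of at least two mini-slots. When the backoff expires, the link announces itself, unless an interfering link has done so earlier. The links whose announcements do not collide form the \emph{control schedule} $z$. No two links of $z$ interfere, and each link belongs to $z$ with positive probability.

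Links outside $z$ keep their states. A link $i\in z$ is switched off if an interfering link is active. Otherwise it is switched on with probability $p_i=e^{w_i}/(1+e^{w_i})$ and off with probability $1-p_i$, independently of the others.

In every slot, an active link continues its unfinished job if it has one. If not, it serves a class of largest current weight among those whose job size fits in the rest of the super slot, and idles if none fits. Thus no job straddles two super slots, and every size fits during the first
\[
J=T-s^{max}+1
\]
slots of a super slot.

\subsubsection{Job drop}
Set $d_k(t)=h_k$ if $W_k(t)>V\beta$, and $d_k(t)=0$ otherwise.

\vspace{1mm}
The analysis in \cite{li} makes the following assumption, which enters its Theorem 4 through its Theorem 3.

\begin{assumption}[Time-scale separation]\label{ass:tss}
Given the history before slot $nT$, the schedule $x(nT)$ follows the stationary distribution of the above update on $\Lambda$, with the weights frozen at $w(nT)$.
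\end{assumption}

\section{Performance Analysis}\label{sec:analysis}
We begin with the queue and delay bounds, which are proved in Appendix \ref{app:delay}. The utility theorem does not depend on them.

\vspace{1mm}
\begin{lemma}[Bounded queue lengths]\label{lem:bounded}
\emph{If $h_k\geq\epsilon_k$, then at all times $Y_k\leq VU'(0)+a_k$ and}\footnote{In \cite{li} the bound on $Z_k$ is written with $V\beta/s_m$. The dropping threshold is $V\beta$, which leads to the value used here.}
\[
Q_k\leq Q_k^{max}:=VU'(0)+2a_k,\quad Z_k\leq Z_k^{max}:=V\beta+\epsilon_k.
\]
\end{lemma}

\begin{theorem}[Worst-case delay guarantee]\label{thm:delay}
\emph{Suppose that $h_k\geq\epsilon_k\geq(Q_k^{max}+Z_k^{max})/D_k$, and that packets leave $Q_k$ in first-in-first-out order. Then every class-$k$ job admitted in slot $t$ has left the queue by the end of slot $t+D_k$.}
\end{theorem}

\vspace{1mm}
The next statement is all that we need to know about CSMA. Its proof is in Appendix \ref{app:weight}.

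\vspace{1mm}
\begin{theorem}[Expected weight]\label{thm:weight}
\emph{Under Assumption \ref{ass:tss}, for every $t=nT$,}
\[
\E\big[w(t)\cdot x(t)\big]\geq\E\,w^*(t)-|\mathcal{E}|\log2.
\]
\end{theorem}

We now state the main result. Part (b) is \cite[Theorem 4]{li}, extended to $\delta=\theta=0$.

\vspace{1mm}
\begin{theorem}[Utility-optimality]\label{thm:main}
\emph{Let Assumption \ref{ass:tss} hold, and let $\Psi^{*\nu}$ be the offline optimum with the floor (\ref{eqn:floor}).}

\emph{(a) Put $\nu_0=1-J/T$ and}
\[
C=\sum_k\Big[b_k+1+\tfrac{T-1}{2}(a_k^2+\epsilon_k^2)+\tfrac{J(J-1)}{T}(1+h_k)\Big].
\]
\emph{For every positive multiple $N$ of $T$,}
\[
\Psi(N)\geq\Psi^{*\nu_0}-\frac CV-\frac{KV\,U'(0)^2}{2N}.
\]

\emph{(b) For all $\delta,\theta\in[0,1)$ and $\nu=1-(1-\delta)(1-\theta)J/T$,}
\begin{equation}\label{eqn:main}
\Psi\geq\Psi^{*\nu}-\frac{T-1}{2V}B''-\frac{J(J-1)}{2VT}B'-\frac BV,
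\end{equation}
\emph{where}
\begin{align*}
B&=\textstyle\frac12\sum_k\big[3a_k^2+2(1+d_k^{max})^2+\epsilon_k^2\big],\\
B'&=\textstyle\sum_k\big[a_k+2h_k+2\big],\\
B''&=\textstyle\sum_k\big[a_k^2+\epsilon_k^2+2h_k(1+h_k)\big].
\end{align*}
\end{theorem}

\begin{IEEEproof}
Fix a triple $(r^*,d^*,\mu^*)$ allowed by Definition \ref{def:opt} for $\nu_0$, and let $\psi$ be its value. Define the weighted \emph{supply} and \emph{demand}
\begin{align*}
S(t)&=\sum_kW_k(t)\mu_k(t),\\
G(t)&=\sum_k\big[Q_k(t)(r_k^*-d_k^*)^++Z_k(t)(\epsilon_k-d_k^*)^+\big].
\end{align*}

\emph{Step 1: one slot.} Let $u(t)=\sum_k[U(\eta_k(t))-\beta d_k(t)]$. By (\ref{eqn:drift}),
\begin{align*}
Vu-\Delta\geq S+\sum_k\big[&VU(\eta_k)-Y_k\eta_k+r_k(Y_k-Q_k)\\
&+d_k(W_k-V\beta)-Z_k\epsilon_k-b_k\big].
\end{align*}
The variables $\eta_k$ and $d_k$ maximize their terms, so we may replace them on the right by $r_k^*$ and $d_k^*$. In expectation we may also replace $r_k$ by $r_k^*$, since
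\[
\E[r_k(Y_k-Q_k)]=\lambda_k\E[(Y_k-Q_k)^+]\geq r_k^*\,\E[Y_k-Q_k].
\]
The terms in $Y_k$ then cancel, and we obtain
\begin{equation}\label{eqn:slot}
\E[Vu(t)-\Delta(t)]\geq V\psi+\E[S(t)-G(t)]-\sum_kb_k.
\end{equation}

\emph{Step 2: one super slot.} At $t_0=nT$, every active link serves a heaviest class, so $S(t_0)=w(t_0)\cdot x(t_0)$. Moreover, (\ref{eqn:flow}), (\ref{eqn:floor}) and $\mu^*\in\frac JT\Gamma$ give
\[
G(t_0)\leq\sum_kW_k(t_0)\mu_k^*\leq\tfrac JT\,w^*(t_0).
\]
Hence, by Theorem \ref{thm:weight},
\begin{equation}\label{eqn:start}
\E[JS(t_0)-TG(t_0)]\geq-J|\mathcal{E}|\log2\geq-TK.
\end{equation}

In one slot, $Q_k$ rises by at most $a_k$ and $Z_k$ by at most $\epsilon_k$. So $G$ rises by at most $\sum_k(a_k^2+\epsilon_k^2)$ per slot. During the first $J$ slots, an active link either keeps its class or moves to a heaviest one, and $W_k$ falls by at most $2(1+h_k)$ per slot. So $S$ falls by at most $2\sum_k(1+h_k)$ per slot in that period. Afterwards, $S\geq0$. Therefore
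\begin{align*}
&\sum_{t=t_0}^{t_0+T-1}[S(t)-G(t)]\geq JS(t_0)-TG(t_0)\\
&\quad-J(J-1)\sum_k(1+h_k)-\tfrac{T(T-1)}2\sum_k(a_k^2+\epsilon_k^2).
\end{align*}
With (\ref{eqn:start}), this shows that the right side of (\ref{eqn:slot}) averages at least $V\psi-C$ over each super slot.

\emph{Step 3: the whole horizon.} Summing (\ref{eqn:slot}) and using $L(0)=0$, we get
\begin{equation}\label{eqn:sum}
V\sum_{t<N}\E\,u(t)-\E L(N)\geq N(V\psi-C).
\end{equation}
Let $y_k=\E Y_k(N)$. By (\ref{eqn:Y}), $\bar\eta_k(N)\leq\bar r_k(N)+y_k/N$. As $U$ is concave and non-decreasing,
\[
\sum_{t<N}\E\,U(\eta_k(t))\leq NU(\bar r_k(N))+U'(0)y_k.
\]
Also $\E L(N)\geq\frac12\sum_ky_k^2$, and $VU'(0)y_k-\frac12y_k^2\leq\frac12V^2U'(0)^2$. So the left side of (\ref{eqn:sum}) is at most $VN\Psi(N)+\frac12KV^2U'(0)^2$. Dividing by $VN$ and taking the supremum over triples proves (a).

\emph{Part (b).} Rounding $N$ to a multiple of $T$ changes $\Psi(N)$ by $O(1/N)$, so (a) yields $\Psi\geq\Psi^{*\nu_0}-C/V$. Since $\nu\geq\nu_0$, we have $\Psi^{*\nu_0}\geq\Psi^{*\nu}$, and it remains to compare constants. For $a_k\geq1$ we have $\max\{a_k,1+h_k\}^2\leq a_k^2+(1+h_k)^2-1$, and hence\footnote{Otherwise $a_k=0$, and all three queues of class $k$ stay empty. We may then take $b_k=0$ throughout, and (\ref{eqn:const1}) still holds.}
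\begin{equation}\label{eqn:const1}
b_k+1\leq\tfrac12\big[3a_k^2+2(1+h_k)^2+\epsilon_k^2\big].
\end{equation}
Next, with $d=d_k^{max}=h_k/s_m$,
\begin{align}
(1+h_k)^2-(1+d)^2&=(s_m-1)\,d\,(2+h_k+d)\notag\\
&\leq(T-1)h_k(1+h_k),\label{eqn:const2}
\end{align}
because $s_m\leq T$, and either $s_m=1$ or $d\leq h_k/2$. Inserting (\ref{eqn:const1}) and (\ref{eqn:const2}) into $C$ gives $C\leq B+\frac{T-1}2B''+\frac{J(J-1)}{2T}B'$, which proves (\ref{eqn:main}).
\end{IEEEproof}

\vspace{1mm}\noindent\textbf{Remark} (\emph{throughput-delay tradeoff}): Suppose that $h_k\geq\epsilon_k$ for all $k$. Take a triple allowed for $\Psi^{opt}$, scale it by $c=J/T$, and raise each dropping rate to $\epsilon_k$ if it is smaller. The result is allowed for $\Psi^{*\nu_0}$. Since $U(cr)\geq cU(r)$, under Assumption \ref{ass:tss} we get
\[
\Psi\geq\frac JT\,\Psi^{opt}-\beta\sum_k\epsilon_k-\frac CV.
\]
For a fixed network with all $h_k>0$, choose $T=\lceil\sqrt V\rceil$ and $\epsilon_k=1/\sqrt V$, with $V$ large. Then $\Psi\geq\Psi^{opt}-O(V^{-1/2})$, while Theorem \ref{thm:delay} gives a worst-case delay of $O(V^{3/2})$.

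\section{Conclusion and Remarks}\label{sec:conclusion}
We have derived the utility theorem of Li and Vaidya from one comparison between weighted supply and weighted demand. The randomness of CSMA costs only an additive constant, which fits inside the original gap. The floor on the benchmark is necessary, but its cost vanishes as the $\epsilon_k$ tend to zero. Time-scale separation remains an assumption, as it is in \cite{li}. It is used only in Theorem \ref{thm:weight}, so the proof applies to any rule for choosing $x(nT)$ that satisfies that inequality.

\appendices

\section{Derivation of the Drift Inequality (\ref{eqn:drift})}\label{app:drift}
If $q\geq0$ and $\alpha,\gamma\in[0,M]$, then
\[
\big((q-\gamma)^++\alpha\big)^2-q^2-2q(\alpha-\gamma)\leq M^2.
\]
Indeed, for $q\geq\gamma$ the left side is $(\alpha-\gamma)^2$. For $q<\gamma$ it is $(\alpha-q)^2+2q(\gamma-q)$, which is at most
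\[
q^2+(M-q)^2+2q(M-q)=M^2.
\]
Apply this to (\ref{eqn:Q}), to (\ref{eqn:Y}), and to the bound $Z_k(t+1)\leq(Z_k-\mu_k-d_k)^++\epsilon_k$, which holds in both cases of (\ref{eqn:Z}). Summing over classes and halving gives (\ref{eqn:drift}).

\section{Proof of Lemma \ref{lem:bounded} and Theorem \ref{thm:delay}}\label{app:delay}
In one slot, $Y_k$, $Q_k$ and $Z_k$ rise by at most $a_k$, $a_k$ and $\epsilon_k$, respectively. The queue $Y_k$ cannot rise when $Y_k>VU'(0)$, since then $\eta_k=0$. Consequently $Q_k$ cannot rise when $Q_k>VU'(0)+a_k$, since then $Q_k>Y_k$ and $r_k=0$. Finally, $Z_k$ cannot rise when $Z_k>V\beta$, since then $d_k=h_k\geq\epsilon_k$. This proves the lemma.

Suppose that a packet admitted in slot $t$ is still queued after slot $t+D_k$. Then $Q_k>0$ in slots $t+1,\ldots,t+D_k$. By the first-in-first-out order, the sum of $\mu_k+d_k$ over these slots is less than $Q_k(t+1)\leq Q_k^{max}$. Now (\ref{eqn:Z}) gives
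\[
Z_k(t+D_k+1)>\epsilon_kD_k-Q_k^{max}\geq Z_k^{max},
\]
contradicting the lemma. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:weight}}\label{app:weight}
Freeze the weights, and let $\pi(x)\propto e^{w\cdot x}$ on $\Lambda$. Fix a control schedule $z$, and condition $\pi$ on the links outside $z$. No two links of $z$ interfere, so they are conditionally independent. A link $i\in z$ is off if an interfering link is active, and otherwise is on with probability $p_i$. The update thus resamples the links of $z$ from their conditional distribution, so it stays in $\Lambda$ and preserves $\pi$. Since $z$ is drawn independently of the schedule, $\pi$ is stationary.

Any link can belong to $z$, and all links of $z$ can be switched off together. So the empty schedule is reachable from every state, and $\pi$ is the only stationary distribution. If $x^*$ has maximum weight, Jensen's inequality gives
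\begin{align*}
w^*-\E_\pi[w\cdot x]&=\E_\pi\log\frac{\pi(x^*)}{\pi(x)}\\
&\leq\log\big(|\Lambda|\,\pi(x^*)\big)\leq|\mathcal{E}|\log2.
\end{align*}
By Assumption \ref{ass:tss}, averaging over the history proves the theorem. \hfill$\blacksquare$

\section{Necessity of the Floor (\ref{eqn:floor})}\label{app:floor}
Take one link and six unit-size job types, with $A_k(t)=a_k=h_k=1$, $\epsilon_k=\frac12$, $U(r)=\log(1+r)$ and $\beta=2$. Fix $T$, and let $V\geq6$. Rejecting every job keeps the job queues empty and misses no deadline. So, without the floor, the offline optimum is at least $0$ for every $\nu$. We show that the protocol has $\Psi\leq-1$. Since the gap in (\ref{eqn:main}) tends to $0$ as $V\to\infty$, that bound then fails.

If $Y_k\leq V/2$, then $\eta_k=1$, so $Y_k$ does not fall, and it rises by $1$ when $r_k=0$. If $Y_k>V/2$, its next value exceeds $2$. Hence there are at most three slots with $Y_k\leq2$ and $r_k=0$. But $Q_k(t+1)=0$ forces $r_k(t)=0$ and $Y_k(t)\leq Q_k(t)\leq2$. So $Q_k>0$ in all but at most four slots.

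The queues are bounded by Lemma \ref{lem:bounded}, and the link serves at most one packet per slot. Summing (\ref{eqn:Z}) and (\ref{eqn:Q}) over slots and classes therefore gives
\begin{align*}
\textstyle\sum_k\bar d_k(N)&\geq6\cdot\tfrac12-1-o(1)=2-o(1),\\
\textstyle\sum_k\bar r_k(N)&\leq1+\textstyle\sum_k\bar d_k(N)+o(1).
\end{align*}
As $U(r)\leq r$, we conclude that
\[
\Psi(N)\leq1-\textstyle\sum_k\bar d_k(N)+o(1)\leq-1+o(1).
\]

\end{document}
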